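# Computable and nearly optimal error bounds for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constant in the Mangasarian–Shiau error bound for a solvable monotone linear complementarity problem is defined by an enumeration of bases and can exceed the best constant by an arbitrary factor. For normalized data we give bounds whose quality is guaranteed, allowing both degeneracy and multiple solutions. Our absolute bound is linear in a residual no larger than that of Mangasarian and Ren. Its constant is at most $O(n^{9/2})$ times the fourth power of the best one, and it is computable in polynomial time when the data are rational and the solution set is bounded. Without boundedness we obtain a computable relative bound with a cube in place of the fourth power. We also obtain a computable componentwise bound in the original residual, which is within a factor $17\sqrt n$ of the best possible wherever the latter is below $1/4$. Lowering the exponent four or three is NP-hard. For the absolute error, so is attaining any fixed exponent with unbounded solution sets or with the original square root residual.

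*Key words:* Linear complementarity problems, error bounds, condition number, degeneracy, computational complexity.

## 1. Introduction

Let $M$ be an $n\times n$ positive semidefinite matrix, not necessarily symmetric, and let $q\in\mathbb R^n$. The monotone linear complementarity problem $(M,q)$ asks for an $x$ with

$$z(x):=(x,\,Mx+q)\ge0,\qquad g(x):=x^T(Mx+q)=0. \tag{1.1}$$

We assume throughout that its solution set $\bar S$ is nonempty. With unmarked norms and distances taken in the $\infty$-norm, put

$$s(x):=\|(-z(x),\,g(x))_+\|,\qquad \sigma:=\min_{\bar x\in\bar S}\|z(\bar x)\|_1 .$$

Mangasarian and Shiau [15, Theorem 2.7] proved that, for all $x$,

$$\operatorname{dist}(x,\bar S)\le\tau_2(M,q)\Big[\|(-z(x),g(x))_+\|_2+\big(g(x)+\sigma\|(-z(x))_+\|\big)^{1/2}\Big]. \tag{1.2}$$

They compared $\tau_2(M,q)$ with the number $\|A^{-1}\|$ for a linear system. That number, however, is both sharp and easy to compute. The constant $\tau_2(M,q)$ is a supremum over exponentially many sets of rows, and it can be arbitrarily large for well conditioned problems (Example 2.9). We ask how close to the best possible an efficiently computable error bound can be.

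Let $J$ be the set of degenerate indices, that is, those $j$ with $\bar x_j=M_j\bar x+q_j=0$ for every $\bar x\in\bar S$. Define

$$\rho(x):=\max\Big\{s(x),\ \max_{j\in J}\min\{x_j,\,M_jx+q_j\}\Big\}. \tag{1.3}$$

Scale the data so that $\|M\|\le1$ and $\sigma\le1$. Our principal result, Theorem 2.7, is

$$\operatorname{dist}(x,\bar S)\le\tau\rho(x),\qquad \tau:=28n\,\alpha\kappa^2\gamma\le6720\,n^{9/2}(\tau^*)^4,$$

where $\tau^*$ is the best constant for this residual and the given $(M,q)$. Once the problem has been solved, which the definition of $\tau_2$ also requires, $\kappa$ is given by one linear program and $\alpha$ by $2n$ convex quadratic programs. When $\bar S$ is bounded, $\gamma$ is given by $n$ linear programs. The same product can replace $\tau_2$ in (1.2) (Corollary 2.8), although we do not claim that it is smaller than $\tau_2$ for every problem.

Two further bounds are computable whether or not $\bar S$ is bounded. Theorem 2.10 bounds the relative error, with a cube in place of the fourth power. Theorem 2.11 bounds the componentwise relative error by a function of $s(x)$ and loses no power at all: this function is within a factor $17\sqrt n$ of the best one wherever the best one is below $1/4$. Theorem 2.13 shows that improving the exponents four and three is NP-hard. It also shows that no fixed exponent is attainable, unless $\mathsf P=\mathsf{NP}$, for the absolute error with unbounded $\bar S$ or with the residual $s+s^{1/2}$.

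Work after [15] concentrated at first on the residual. Mangasarian [13] removed the square root when $J$ is empty. The natural residual $\|\min\{x,Mx+q\}\|$ gives a local bound by Robinson's theorem [20], and Mangasarian and Ren [14] showed that its sum with $s(x)$ gives a global one. The residual (1.3) is at most this sum, and equals $s(x)$ when $J$ is empty, so Theorem 2.7 contains both global results. The existence of some constant for (1.3) is a modest refinement of them. Our main contribution is the explicit constant and its comparison with the best one.

As for constants, Chen and Xiang [3] treat P-matrices, with an easily evaluated bound for H-matrices with positive diagonal. Hoffman constants such as $\tau_2$ are uniform in the right-hand side of a linear system. They are characterized in [18] and are NP-hard to approximate in general [11, 17]. Computable upper estimates are given by Peña [16] for homogeneous inequalities and by Xiong and Freund [22] for an error ratio of linear programs. Xiong [21] has a closed formula for a sharpness measure of linear programs with unique solutions, and Ding and Udell [5] give explicit bounds for strictly complementary conic programs. These results do not cover general degenerate monotone problems, which are the reason for the square root in (1.2).

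Several of our tools are borrowed. The number $\kappa$ is a variant of the condition number used for finite termination of interior point methods [23, 10]. Lemma 2.4 is Robinson's Slater point argument [19]. Lemma 2.5 is in the spirit of Freund's relation between primal and dual level sets [7], and Lemma 2.6 uses a perturbation of Brøndsted–Rockafellar type [2]. The hardness proofs draw on the known difficulty of norm maximization and of polyhedral containment (see [8]).

Our notation is as follows. The vector $x_+$ has components $\max\{x_i,0\}$, $|x|$ is the vector of absolute values, and $e$ is a vector of ones. The $j$th row of $M$ is $M_j$, and an index set used as a subscript selects components. For $i\in\{1,\dots,2n\}$, the complementary index $i\pm n$ is written $i'$, and $P':=\{i'\mid i\in P\}$. A maximum over an empty index set is zero. The *best constant* in an inequality is the infimum of the constants $t\ge1$ for which it holds.

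## 2. Principal results

We call $(M,q)$ *normalized* if $\|M\|\le1$ and $\sigma\le1$. For a general problem let $\mu_0:=\max\{1,\|M\|\}$ and $\sigma_0:=\max\{1,\sigma\}$. Then $(M/\mu_0,\,q/(\mu_0\sigma_0))$ is normalized and has solution set $\bar S/\sigma_0$. Its residual $\tilde\rho$ satisfies

$$\rho(x)/(\mu_0\sigma_0^2)\le\tilde\rho(x/\sigma_0)\le\rho(x)/\sigma_0, \tag{2.1}$$

and the same holds for $s$. In particular, a bound $\operatorname{dist}\le\tau\tilde\rho$ for the normalized problem gives $\operatorname{dist}\le\tau\rho$ for the original one.

Unless stated otherwise, $(M,q)$ is positive semidefinite, solvable and normalized. Fix $x^0\in\bar S$ with $\|z(x^0)\|_1=\sigma$. Put $h(d):=(d,Md)$, so that $\|h(d)\|=\|d\|$, and define

$$P:=\{i\mid z_i(\bar x)>0\text{ for some }\bar x\in\bar S\},\qquad Z:=\{1,\dots,2n\}\setminus P,$$

$$V:=\{d\mid h_Z(d)=0\},\qquad L:=\{x\mid z_Z(x)=0\}=x^0+V.$$

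The first lemma collects known facts and does not use the normalization.

**Lemma 2.1** (cf. Adler and Gale [1] and [15, Lemma 2.1]). *For $\bar x\in\bar S$ and $x\in\mathbb R^n$,*

$$g(x)=\sum_{i\in P}z_i(\bar x)z_{i'}(x)+(x-\bar x)^TM(x-\bar x). \tag{2.2}$$

*Moreover $P'\subset Z$ and $\bar S=\{x\in L\mid z_P(x)\ge0\}$. If $d\in V$, then $(M+M^T)d=0$ and $g(x+d)=g(x)$ for all $x$.*

**Proof.** Expanding $(x-\bar x)^T\big((Mx+q)-(M\bar x+q)\big)$ gives (2.2). If $x\in\bar S$, all terms on the right are nonnegative and sum to zero, so $P'\subset Z$. Each complementary pair therefore has an index in $Z$. Hence $g$ vanishes on $L$, which gives the description of $\bar S$.

For $d\in V$, taking $x=\bar x+d$ in (2.2) gives $d^TMd=0$, so $(M+M^T)d=0$. Thus neither term on the right of (2.2) changes when $d$ is added to $x$. □

Let $C$ be the recession cone of $\bar S$. Our three condition numbers are defined by

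$$1/\kappa:=\max\{t\le1\mid x\in\bar S,\ z_P(x)\ge te,\ \|z(x)\|_1\le2\}, \tag{2.3}$$

$$1/\alpha:=\min\Big\{1,\ \min\{d^TMd+\delta\mid d\in V^\perp,\ \|d\|=1,\ \delta\ge0,\ h_Z(d)\ge-\delta e,\ h_{P'}(d)\le\delta e\}\Big\}, \tag{2.4}$$

$$\gamma:=\max\Big\{1,\ \sup_{x\in\bar S}\operatorname{dist}(x,C)\Big\}, \tag{2.5}$$

with $\alpha:=1$ if $V=\mathbb R^n$.

The number $\gamma$ is finite because $\bar S$ is the sum of a polytope and $C$. By convexity some solution has $z_P>0$, and a small step from $x^0$ towards it shows that $\kappa$ is finite. Fix a maximizer $\hat x$ in (2.3) and write $\hat z:=z(\hat x)$.

The sets $B:=\{j\le n\mid j\in P\}$, $N:=\{j\le n\mid j'\in P\}$ and $J$ partition $\{1,\dots,n\}$. They determine the mutually dual cones

$$K:=\{d\mid d_N=0,\ d_J\ge0\},\qquad K^*:=\{v\mid v_B=0,\ v_J\ge0\}.$$

Note that $h_{P'}(d)$ consists of $(Md)_B$ and $d_N$.

**Lemma 2.2.** *If $d\in K$, $Md\in K^*$ and $d^TMd=0$, then $d\in V$. Consequently $\alpha$ is finite.*

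**Proof.** We have $h_{P'}(d)=0$, and $d_J$ and $(Md)_J$ are nonnegative and complementary. Hence $\hat x+td\in\bar S$ for small $t>0$, which forces $h_Z(d)=0$. If $V\ne\mathbb R^n$, the inner minimum in (2.4) is attained. A zero value would then produce a nonzero vector in $V\cap V^\perp$. □

The next two lemmas move an arbitrary point first to $L$ and then to $\bar S$.

**Lemma 2.3.** *Let $x\in\mathbb R^n$, and let $d$ be the orthogonal projection of $x-x^0$ on $V^\perp$. Then $x-d\in L$ and*

$$\|d\|\le3(n+1)\alpha\kappa\rho(x), \tag{2.6}$$

$$\|d\|\le3\alpha\kappa s(x)+(\alpha\,d^TMd)^{1/2},\qquad d^TMd\le g(x)+\sigma\|(-z(x))_+\|\le2s(x). \tag{2.7}$$

**Proof.** Write $s=s(x)$ and $\rho=\rho(x)$. Since $x-x^0-d\in V$, we have $x-d\in L$ and $h_Z(d)=z_Z(x)\ge-se$. By (2.2) with $\bar x=\hat x$, each $i\in P$ satisfies

$$\hat z_iz_{i'}(x)\le s+s\|\hat z\|_1\le3s.$$

Thus $\|h_{P'}(d)\|\le3\kappa s$. If $d\ne0$, the pair $(d/\|d\|,\,3\kappa s/\|d\|)$ is feasible in (2.4). So in all cases

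$$\|d\|^2\le\alpha\big(d^TMd+3\kappa s\|d\|\big). \tag{2.8}$$

This gives the first inequality in (2.7). The others follow from (2.2) with $\bar x=x^0$, because $d^TMd=(x-x^0)^TM(x-x^0)$ by Lemma 2.1.

Finally, each product $d_j(Md)_j$ has a factor of modulus at most $3\kappa\rho$. For $j\in B\cup N$ this was just shown. For $j\in J$ the factors are $x_j$ and $M_jx+q_j$, and the smaller lies in $[-\rho,\rho]$. Hence $d^TMd\le3n\kappa\rho\|d\|$, and (2.8) gives (2.6). □

**Lemma 2.4.** *If $a\in L$, $\theta\ge0$ and $z_P(a)\ge-\theta\hat z_P$, then $b:=(a+\theta\hat x)/(1+\theta)$ belongs to $\bar S$, and $a-b=\theta(b-\hat x)$.*

**Proof.** We have $b\in L$ and $z_P(b)\ge0$, so Lemma 2.1 applies. The identity is a rearrangement of the definition of $b$. □

We now show that a valid error bound forces $\kappa$ and $\alpha$ to be small. By (2.2), $\rho(\hat x+\varepsilon d)/\varepsilon$ converges as $\varepsilon\downarrow0$ to

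$$\rho'(d):=\max\Big\{\|(-h_Z(d))_+\|,\ \sum_{i\in P}\hat z_ih_{i'}(d),\ \max_{j\in J}\min\{d_j,M_jd\}\Big\}.$$

The hypothesis of the next two lemmas is that a number $t\ge1$ satisfies

$$\operatorname{dist}(d,V)\le t\rho'(d)\qquad\text{for all }d\in\mathbb R^n. \tag{2.9}$$

**Lemma 2.5.** *If (2.9) holds, then $\kappa\le2nt$.*

**Proof.** We may assume $P\ne\emptyset$. Let $p\in\mathbb R^P$ be orthogonal to $h_P(V)$. We first construct $d$ with

$$h_{i'}(d)=p_i\quad(i\in P),\qquad \min\{d_j,M_jd\}=0\quad(j\in J). \tag{2.10}$$

Define $c,r\in\mathbb R^n$ by $c_j=p_{j'}$ for $j\in N$ and $r_j=p_j$ for $j\in B$, all other components being zero. It suffices to take $d=k+c$, where

$$k\in K,\qquad Mk+Mc-r\in K^*,\qquad k^T(Mk+Mc-r)=0. \tag{2.11}$$

The first two conditions can be met if and only if $Mc-r$ lies in the polyhedral cone $K^*-MK$. The dual of this cone is $\{u\in K\mid -M^Tu\in K^*\}$. Any $u$ in the dual has $u^TMu\le0$, so $u^TMu=0$ and $Mu=-M^Tu\in K^*$. By Lemma 2.2, $u\in V$, and therefore

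$$u^T(Mc-r)=-(Mu)^Tc-u^Tr=-p^Th_P(u)=0.$$

By Farkas' lemma, (2.11) is feasible. Writing $K=\{G\xi\mid\xi\ge0\}$ turns it into a linear complementarity problem with the positive semidefinite matrix $G^TMG$. Such a problem is solvable whenever it is feasible [4], so (2.10) has a solution.

For this $d$, (2.9) gives

$$\|p\|\le\|h_Z(d)\|\le\operatorname{dist}(d,V)\le t\max\{\|(-p)_+\|,\ \hat z_P^Tp\}.$$

Since $|P|\le n$, the feasible linear program

$$\max\{e^Tp\mid p\ge-e,\ \hat z_P^Tp\le1,\ p\perp h_P(V)\}$$

has value at most $nt$. By duality there are $a\ge0$, $\lambda\ge0$ and $f\in V$ with

$$\lambda\hat z_P+h_P(f)=e+a,\qquad e^Ta+\lambda\le nt.$$

The vector $y:=\lambda\hat z+h(f)$ satisfies $y_Z=0$, $y_P\ge e$ and $\|y\|_1\le2nt$. The point

$$x:=\Big(1-\frac\lambda{2nt}\Big)x^0+\frac{\lambda\hat x+f}{2nt}\qquad\text{has}\qquad z(x)=\Big(1-\frac\lambda{2nt}\Big)z(x^0)+\frac y{2nt}.$$

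It is therefore feasible in (2.3) with value $1/(2nt)$. □

**Lemma 2.6.** *If (2.9) holds, then $\alpha\le30n^{3/2}t$.*

**Proof.** We may assume $\alpha>15n$. Let $(d,\delta)$ attain the inner minimum in (2.4), and put $\lambda:=15n/\alpha<1$. Since $M+\lambda I$ is positive definite, there is a $u$ with

$$u\in K,\qquad v:=Mu+\lambda(u-d)\in K^*,\qquad u^Tv=0$$

(see [6, Theorem 2.3.3]). Let $\Delta:=\|u-d\|_2$, so that $\|u\|\le1+\Delta$ and $\|v\|\le1+2\Delta$. The constraints in (2.4) give $-u^TMd\le\delta\|u\|_1$ and $-d^Tv\le\delta\|v\|_1$. Since $v-Md=(M+\lambda I)(u-d)$,

$$\lambda\Delta^2\le(u-d)^T(v-Md)=d^TMd-u^TMd-d^Tv\le\frac{n(2+3\Delta)}\alpha .$$

Thus $15\Delta^2\le2+3\Delta$, and so $\Delta<1/2$.

Because $d\in V^\perp$ and $\|d\|_2\ge1$, we get $\operatorname{dist}(u,V)\ge1/(2\sqrt n)$. On the other hand, $h(u)$ is within $\lambda\Delta$ of the complementary pair $(u,v)\in K\times K^*$. As $\|\hat z\|_1\le2$, this gives $\rho'(u)\le2\lambda\Delta\le\lambda$. Now (2.9) yields $1/(2\sqrt n)\le15nt/\alpha$. □

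We can now prove the error bounds.

**Theorem 2.7** (Absolute error bound). *Let $(M,q)$ be a solvable normalized monotone problem, and let $\tau:=28n\alpha\kappa^2\gamma$. For each $x\in\mathbb R^n$ there is an $\bar x(x)\in\bar S$ with*

$$\|x-\bar x(x)\|\le\tau\rho(x). \tag{2.12}$$

*The best constant $\tau^*$ in (2.12) satisfies*

$$\max\Big\{\frac\alpha{30n^{3/2}},\ \frac\kappa{2n},\ \frac\gamma2\Big\}\le\tau^*\le\tau\le6720\,n^{9/2}(\tau^*)^4. \tag{2.13}$$

**Proof.** Take $d$ from Lemma 2.3 and put

$$a:=x-d,\qquad \varepsilon:=s(x)+\|d\|,\qquad \theta:=\kappa\varepsilon.$$

By (2.6), $\varepsilon\le7n\alpha\kappa\rho(x)$. Since $z_P(a)\ge-\varepsilon e\ge-\theta\hat z_P$, Lemma 2.4 gives $b\in\bar S$ with

$$x-b=d+\theta(b-\hat x). \tag{2.14}$$

Choose $f\in C$ with $\|b-f\|\le\gamma$, and let $\bar x(x):=b+\theta f\in\bar S$. As $\|\hat x\|\le2$,

$$\|x-\bar x(x)\|\le\|d\|+\theta(\gamma+2)\le4\kappa\gamma\varepsilon. \tag{2.15}$$

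This proves (2.12).

For any direction $d$ and any $\lambda>0$, the inclusion $\bar S\subset\hat x+V$ gives

$$\lambda\operatorname{dist}(d,V)\le\operatorname{dist}(\hat x+\lambda d,\bar S)\le\tau^*\rho(\hat x+\lambda d).$$

Letting $\lambda\downarrow0$ gives (2.9) with $t=\tau^*$. Lemmas 2.5 and 2.6 then bound $\kappa$ and $\alpha$.

Let $\gamma_0$ be the supremum in (2.5). For $\bar x\in\bar S$, the point $x:=2\bar x-x^0$ lies in $L$ and has $z(x)\ge-e$. Hence $\rho(x)\le1$, and

$$2\operatorname{dist}(\bar x,C)-1\le\operatorname{dist}(x,C)\le\tau^*+\gamma_0 .$$

Taking the supremum over $\bar x$ gives $\gamma_0\le\tau^*+1$, so $\gamma\le2\tau^*$. Substituting the three estimates into $\tau$ completes (2.13). □

Using (2.7) instead of (2.6) in (2.15), we recover (1.2) with a constant that involves no enumeration of bases.

**Corollary 2.8** (Square root form). *Under the assumptions of Theorem 2.7, every $x\in\mathbb R^n$ satisfies*

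$$\operatorname{dist}(x,\bar S)\le16\alpha\kappa^2\gamma\Big[s(x)+\big(g(x)+\sigma\|(-z(x))_+\|\big)^{1/2}\Big].$$

The next example shows that $\tau_2$ obeys no estimate like (2.13).

**Example 2.9.** For $0<\varepsilon\le1$ let

$$M=\frac12\begin{bmatrix}0&0&1&0\\0&0&\varepsilon&1\\-1&-\varepsilon&0&0\\0&-1&0&0\end{bmatrix},\qquad q=\frac12\begin{bmatrix}0\\0\\1\\1\end{bmatrix}.$$

This problem is normalized, and

$$\bar S=\{x\ge0\mid x_1+\varepsilon x_2\le1,\ x_2\le1,\ x_3=x_4=0\}.$$

We have $\alpha=\gamma=1$, and the solution $(\frac14,\frac14,0,0)$ shows that $\kappa\le4$. Hence $\tau\le1792$ for every $\varepsilon$.

By its definition [15, (2.5)], $\tau_2$ is at least $\|(u,v)\|_2$ whenever $u,v\ge0$, $\|u^TM+v^T\|_1=1$, and the rows of $M$ and $I$ with nonzero multipliers are linearly independent. Taking $u_3=2/\varepsilon$, $v_1=1/\varepsilon$ and all other components zero gives $\tau_2\ge2/\varepsilon$.

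The factor $\gamma$ is not needed for the relative error.

**Theorem 2.10** (Relative error bound). *Under the assumptions of Theorem 2.7, let $\tau_r:=21n\alpha\kappa^2$. For each $x\in\mathbb R^n$ there is an $\bar x(x)\in\bar S$ with*

$$\frac{\|x-\bar x(x)\|}{1+\|\bar x(x)\|}\le\tau_r\,\rho(x). \tag{2.16}$$

*The best constant $\tau_r^*$ in (2.16) satisfies $\tau_r^*\le\tau_r\le68040\,n^{9/2}(\tau_r^*)^3$.*

**Proof.** Take $\bar x(x):=b$ in (2.14). Then

$$\|x-b\|\le\varepsilon+\kappa\varepsilon(\|b\|+2)\le3\kappa\varepsilon(1+\|b\|),$$

which gives (2.16).

Suppose that (2.16) holds with a constant $t\ge1$. Since $\|\bar x(x)\|\le\|x\|+\|x-\bar x(x)\|$, we have

$$(1-t\rho(x))\operatorname{dist}(x,\bar S)\le t\rho(x)(1+\|x\|)$$

whenever $t\rho(x)<1$. Put $x=\hat x+\lambda d$, divide by $\lambda$ and let $\lambda\downarrow0$. This gives (2.9) with $3t$ in place of $t$. Lemmas 2.5 and 2.6 finish the proof. □

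Next we measure the error in each component of $z_P$ relative to the size of that component. Let $\omega_P:=\hat z_P$, $\omega_Z:=e$ and $D:=\operatorname{diag}(\omega)$. Let $\Pi$ be the orthogonal projector of $\mathbb R^{2n}$ onto the orthogonal complement of $D^{-1}h(V)$. For $\varepsilon\ge0$ define

$$\psi(x):=\max\big\{\|\Pi D^{-1}h(x-\hat x)\|,\ \|(-D^{-1}z(x))_+\|\big\},\qquad \Phi(\varepsilon):=3\sup_{s(x)\le\varepsilon}\psi(x).$$

**Theorem 2.11** (Componentwise error bound). *Under the assumptions of Theorem 2.7, for each $\varepsilon\ge0$ and each $x$ with $s(x)\le\varepsilon$ there is an $\bar x\in\bar S$ with*

$$|z(x)-z(\bar x)|\le\Phi(\varepsilon)\,\big(\omega+z(\bar x)\big), \tag{2.17}$$

*and*

$$\Phi(\varepsilon)\le13\sqrt n\,\alpha\kappa^2(\varepsilon+\varepsilon^{1/2}). \tag{2.18}$$

*If, for a given $\varepsilon$, assertion (2.17) remains true with a number $t<1/4$ in place of $\Phi(\varepsilon)$, then $\Phi(\varepsilon)\le17\sqrt n\,t$.*

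**Proof.** By the definition of $\Pi$, there is an $a\in L$ with

$$D^{-1}(z(x)-z(a))=\Pi D^{-1}h(x-\hat x).$$

Write $\psi=\psi(x)$. Then $|z(x)-z(a)|\le\psi\omega$ and $z_P(a)\ge-2\psi\hat z_P$. Lemma 2.4 with $\theta=2\psi$ gives $b\in\bar S$ with

$$|z(x)-z(b)|\le\psi\omega+2\psi|z(b)-\hat z|\le3\psi\,(\omega+z(b)).$$

This proves (2.17).

Since $\omega\ge e/\kappa$, the vector $d$ of Lemma 2.3 satisfies $\psi\le\kappa\max\{\sqrt{2n}\,\|d\|,\varepsilon\}$. By (2.7), $\|d\|\le3\alpha\kappa(\varepsilon+\varepsilon^{1/2})$, and (2.18) follows.

Now let $t<1/4$ be as stated, and let $s(x)\le\varepsilon$. If $z_i(x)=-u\omega_i$ with $u>0$, then some $\bar x\in\bar S$ satisfies $u\omega_i+z_i(\bar x)\le t(\omega_i+z_i(\bar x))$, so $u\le t$. Thus the second term of $\psi(x)$ is at most $t$.

For the first term, choose $d\in x-\hat x+V$ minimizing $\nu:=\|D^{-1}h(d)\|$. The first term is at most $\sqrt{2n}\,\nu$. Put $\lambda:=1/\max\{1,\nu\}$ and $y:=\hat x+\lambda d$. Then

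$$z_P(y)\ge0,\qquad z_Z(y)=\lambda z_Z(x),\qquad z(y)\le2\omega .$$

By convexity of $g$ and Lemma 2.1, $g(y)\le\lambda g(\hat x+d)=\lambda g(x)$. Hence $s(y)\le\varepsilon$, and some $\bar y\in\bar S$ satisfies $|z(y)-z(\bar y)|\le t(\omega+z(\bar y))$. It follows that

$$\omega+z(\bar y)\le3\omega/(1-t)\le4\omega.$$

Since $y-\bar y\in\lambda d+V$, the choice of $d$ gives $\min\{\nu,1\}=\lambda\nu\le4t<1$. Therefore $\nu\le4t$, and $\Phi(\varepsilon)\le12\sqrt{2n}\,t\le17\sqrt n\,t$. □

**Proposition 2.12.** *For a solvable monotone problem with rational data, the normalization, the set $J$ and the numbers $\kappa$, $\alpha$, $\tau_r$ can be computed in polynomial time. So can $\gamma$ and $\tau$ if $\bar S$ is bounded. For rational $\varepsilon$, the value $\Phi(\varepsilon)$ can be computed to within $2^{-k}$ in time polynomial in $k$ and the input length.*

**Proof.** Rational convex quadratic programs can be solved exactly in polynomial time [12]. Minimizing $g$ subject to $z(x)\ge0$ gives a solution $\bar x$. By [1] and [15, Lemma 2.1],

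$$\bar S=\{x\mid z(x)\ge0,\ (M+M^T)(x-\bar x)=0,\ q^T(x-\bar x)=0\}.$$

Linear programs over this set give $\sigma$, $P$, $J$, $\kappa$ and $\hat x$.

In (2.4), the condition $\|d\|=1$ splits into the $2n$ cases $d_j=\pm1$, $-e\le d\le e$. Each case is a convex quadratic program. If $\bar S$ is bounded, then $C=\{0\}$, and $\gamma$ is found by maximizing each $x_j$ over $\bar S$.

Finally, $\psi$ is the maximum of $6n$ rational affine functions $\ell$. To decide whether $\ell(x)\ge t$ for some $x$ with $s(x)\le\varepsilon$, minimize $g$ subject to $z(x)\ge-\varepsilon e$ and $\ell(x)\ge t$. Bisection on $t$, started from (2.18), approximates $\Phi(\varepsilon)$. □

The last theorem shows that the exponents in Theorems 2.7 and 2.10 are intrinsic. Let $\tau_s^*$ be the best constant $t$ in

$$\operatorname{dist}(x,\bar S)\le t\big(s(x)+s(x)^{1/2}\big).$$

We shall use the fact that the optimality conditions of the convex quadratic program

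$$\min\ \tfrac12\xi^TQ\xi+c^T\xi\quad\text{subject to}\quad A\xi\ge b,\ \xi\ge0 \tag{2.19}$$

form a monotone problem (1.1) in $\xi$ and the multipliers, with

$$M=\begin{bmatrix}Q&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix}. \tag{2.20}$$

**Theorem 2.13** (Limits of computable constants). *Fix $c_0\ge1$ and $0<\varepsilon<1$. For solvable normalized monotone problems with rational data, each of the following tasks is NP-hard:*

(a) *finding $t$ with $\tau^*\le t\le c_0n^{c_0}(\tau^*)^{4-\varepsilon}$, even when $\bar S$ is bounded;*

(b) *finding $t$ with $\tau_r^*\le t\le c_0n^{c_0}(\tau_r^*)^{3-\varepsilon}$, even when $\bar S$ is bounded;*

(c) *finding $t$ with $\tau^*\le t\le c_0(n\tau^*)^{c_0}$, when $\bar S$ may be unbounded;*

(d) *finding $t$ with $\tau_s^*\le t\le c_0(n\tau_s^*)^{c_0}$, even when $\bar S$ is bounded.*

**Proof.** Let $E$ be the $l\times m$ signed incidence matrix of a simple graph with $m$ vertices and $l\ge1$ edges. Then $Ee=0$, and the size of a maximum cut is

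$$\mu=\max\{\|Eu\|_1\mid0\le u\le e\},$$

attained at some $u^*\in\{0,1\}^m$. Given an integer $k$ with $0\le k\le l$, put $\beta:=k+\frac12$. It is NP-hard to decide whether $\mu<\beta$ or $\mu\ge\beta+\frac12$ [9].

Let $T:=2^m$. In this proof $O(\cdot)$ and $\Omega(\cdot)$ suppress factors polynomial in $m$. We construct problems of polynomial size whose best constants behave as follows.

| Part | Constant | $\mu<\beta$ | $\mu>\beta$ |
|---|---|---|---|
| (a) | $\tau^*$ | $O(T)$ | $\Omega(T^4)$ |
| (b) | $\tau_r^*$ | $O(T)$ | $\Omega(T^3)$ |
| (c) | $\tau^*$ | $O(1)$ | $\Omega(T)$ |
| (d) | $\tau_s^*$ | $O(1)$ | $\Omega(T^{1/2})$ |

For large $m$, a number $t$ as in the theorem then distinguishes the two cases. All our problems have $\|M\|=O(1)$ and $\sigma=O(1)$. By (2.1), normalizing changes the best constants only by polynomial factors, so we work with the unnormalized data.

We shall use the following fact three times.

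(F) *If $e^Tv^0\le r$, $v\ge v^0-\delta e$ and $e^Tv\le r+\delta$, where $v,v^0\in\mathbb R^l$ and $\delta\ge0$, then some $\bar v\ge v^0$ with $e^T\bar v\le r$ satisfies $\|v-\bar v\|\le(l+2)\delta$.*

To see this, replace $v$ by $\max\{v,v^0\}$, and then lower its components towards $v^0$ by a total of at most $(l+1)\delta$.

*Parts (a) and (b).* Let $\Lambda:=T$ for (a) and $\Lambda:=1$ for (b). Minimize $\eta^2/(2T)$ over nonnegative $u,a\in\mathbb R^m$, $v\in\mathbb R^l$ and $\eta\in\mathbb R$, subject to

$$e-\frac u\Lambda\ge0,\qquad v\mp E\Big(\frac u{\Lambda T}-a\Big)\ge0,\qquad \beta\Big(\frac1T-\eta\Big)-e^Tv\ge0,\qquad \eta e-a\ge0 .$$

Call the respective multipliers $y$, $p^\pm$, $\pi$ and $\nu$, and put $p:=p^+-p^-$. In (2.20), the components of $Mx+q$ complementary to the multipliers are the slacks above. Those complementary to $u,v,a,\eta$ are

$$w_u=\frac y\Lambda+\frac{E^Tp}{\Lambda T},\qquad w_v=\pi e-p^+-p^-,\qquad w_a=\nu-E^Tp,\qquad w_\eta=\frac\eta T+\beta\pi-e^T\nu .$$

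Let $x^\circ$ have $u=e/2$, $v=\beta e/(2lT)$ and all other variables zero. This is a solution with $\|z(x^\circ)\|_1=O(1)$. At $x^\circ$, the variables $u,v$ and the slacks complementary to $y,p^\pm,\pi$ are all $\Omega(1/T)$.

By (2.2) with $\bar x=x^\circ$, the variables $y,p^\pm,\pi,\eta$ vanish at every solution. Then $a=0$ by the last constraint, and $\nu=0$ because $w_\eta\ge0$. Hence $\bar S$ is the bounded set given by

$$0\le u\le\Lambda e,\qquad v\ge\frac{|Eu|}{\Lambda T},\qquad e^Tv\le\frac\beta T, \tag{2.21}$$

with all other variables zero. The set $J$ consists exactly of the indices of $a$, $\eta$ and $\nu$.

Suppose $\mu<\beta$. Take any $x$ and write $\rho=\rho(x)$. By (2.2) with $\bar x=x^\circ$, the variables $y,p^\pm,\pi$ are $O(T\rho)$. From $w_v\ge-\rho e$ and $p^\pm\ge-\rho e$ we get $\|p\|\le\pi+3\rho$.

We claim that $|\eta|=O(T\rho)$. Since $\eta\ge-\rho$, we may assume $\eta>2\rho$. The terms of (1.3) indexed by $J$ then give $w_\eta\le\rho$, and also

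$$\nu_i>\rho\ \Longrightarrow\ \eta-a_i\le\rho\ \Longrightarrow\ a_i>\rho\ \Longrightarrow\ \nu_i\le(E^Tp)_i+\rho .$$

Let $\chi$ be the indicator vector of $\{i\mid\nu_i>\rho\}$. Since $\|E\chi\|_1\le\mu<\beta$,

$$e^T\nu\le m\rho+p^TE\chi\le m\rho+\beta(\pi+3\rho).$$

Hence $\eta/T=w_\eta-\beta\pi+e^T\nu\le(1+m+3\beta)\rho$, which proves the claim.

The inequalities $-\rho e\le a\le(\eta+\rho)e$, $\nu\ge-\rho e$ and $w_\eta\ge-\rho$ now show that $a$ and $\nu$ are $O(T\rho)$. The projection $\bar u$ of $u$ on $[0,\Lambda]^m$ is within $\Lambda\rho$ of $u$, and $v^0:=|E\bar u|/(\Lambda T)$ has $e^Tv^0\le\beta/T$. By (F) with $r=\beta/T$ and $\delta=O(T\rho)$, some point of (2.21) is within $O(T\rho)$ of $(u,v)$. Thus $\tau_r^*\le\tau^*=O(T)$.

Suppose instead $\mu>\beta$, and let $\zeta:=Eu^*\in\{0,\pm1\}^l$. The point $u^*$ maximizes $\zeta^TEu$ over $[0,1]^m$, with value $\mu$. So $(E^T\zeta)_i\ge0$ where $u_i^*=1$, and $(E^T\zeta)_i\le0$ where $u_i^*=0$. Define $x$ by

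$$u=\Lambda u^*,\qquad v=0,\qquad a=\frac{u^*}T,\qquad \eta=\frac1T,\qquad y=0,$$

$$\pi=\frac1{(\mu-\beta)T^2},\qquad p^\pm=\frac\pi2(e\pm\zeta),\qquad \nu=\pi(E^T\zeta)_+ .$$

All slacks are nonnegative and complementary to their multipliers. The vector $w_a=\pi(-E^T\zeta)_+$ is nonnegative and complementary to $a$. Also $w_v=0$, and $w_\eta=0$ because $e^T\nu=\pi\mu$. The only violations come from $w_u=\pi E^T\zeta/(\Lambda T)$ and $g(x)=u^Tw_u=\pi\mu/T$. Hence $\rho(x)=O(T^{-3})$.

By (2.21), every solution has $\|E\bar u\|_1\le\beta\Lambda$, whereas $\|Eu\|_1=\mu\Lambda$. Therefore $\operatorname{dist}(x,\bar S)\ge\Lambda/(4l)$. For $\Lambda=T$ this gives $\tau^*=\Omega(T^4)$. For $\Lambda=1$ all solutions have norm $O(1)$, so $\tau_r^*=\Omega(T^3)$.

*Part (c).* Use (2.20) with zero objective, nonnegative variables $u,\eta,v$, and constraints

$$\eta e-u\ge0,\qquad v\mp Eu/T\ge0,\qquad 1+\beta\eta/T-e^Tv\ge0 .$$

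The point $u=e/2$, $\eta=1$, $v=e/(2l)$ with zero multipliers is a solution, and all its primal variables and slacks are $\Omega(1)$. Hence $J$ is empty. By (2.2), the multipliers of any $x$ are $O(\rho(x))$, and $\bar S$ consists of the feasible points with zero multipliers.

If $\mu<\beta$, move $(u,\eta)$ by at most $\rho(x)$ to a point with $0\le\bar u\le\bar\eta e$. Then apply (F) with $v^0=|E\bar u|/T$ and $r=1+\beta\bar\eta/T$. This gives $\tau^*=O(1)$.

If $\mu>\beta$, the point $u=4Tu^*$, $\eta=4T$, $v=4|Eu^*|$ with zero multipliers has $\rho=O(1)$. The function $\|Eu\|_1-\beta\eta$ is at least $2T$ there and at most $T$ on $\bar S$. Hence $\tau^*=\Omega(T)$.

*Part (d).* Write the constraints

$$u\le e,\qquad v\ge\pm Eu/T,\qquad e^Tv\le\beta/T$$

as $A\xi\ge b$, where $\xi=(u,v)$. Let $x=(\xi,y)$ and

$$M=\begin{bmatrix}0&-A^T\\A&I\end{bmatrix},\qquad q=\begin{bmatrix}0\\-b\end{bmatrix}.$$

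The origin is a solution, and (2.2) with $\bar x=0$ gives $\|y\|_2^2=O(s(x))$. Hence $\bar S=\{(\xi,0)\mid\xi\ge0,\ A\xi\ge b\}$, which is bounded. For any $x$, the vector $\xi$ violates these constraints by $O(s+s^{1/2})$.

If $\mu<\beta$, projecting $u$ on $[0,1]^m$ and applying (F) gives $\tau_s^*=O(1)$.

If $\mu>\beta$, the point $u=u^*$, $v=|Eu^*|/T$, $y=0$ has $s=O(1/T)$. Its distance from $\bar S$ is at least $1/(4l)$, because $\|E\bar u\|_1\le\beta$ on $\bar S$. Hence $\tau_s^*=\Omega(T^{1/2})$. □

We close by applying the results to a solvable convex quadratic program (2.19) and its dual. For a pair $x=(\xi,y)$, the quantity $g(x)=\xi^TQ\xi+c^T\xi-b^Ty$ is the duality gap. The set $J$ indexes the constraints, including the sign constraints, that are active with zero multiplier at every optimal pair.

Theorem 2.7 bounds the distance from $x$ to the optimal pairs by $\tau$ times the largest of three quantities: the infeasibility, the duality gap, and the natural residual on $J$. Here $\tau$ is the constant of the normalized form of (2.20). No square root appears, and neither uniqueness nor strict complementarity is assumed. The instances in parts (a) and (b) of Theorem 2.13 are of this form, so the exponents four and three cannot be lowered, unless $\mathsf P=\mathsf{NP}$, even when $Q$ has rank one.
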